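# Expensive Noisy Optimization beyond the Sphere: Tight Bounds for All Symmetric Quasiconvex Fitnesses

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives matching lower and upper bounds on the number of noisy fitness evaluations needed to locate an optimum with precision $\epsilon$ and confidence $1-\delta$. For fitnesses $c+\lambda\|x-x^*\|^p$ in fixed dimension, Coulom, Rolet, Sokolovska and Teytaud proved the upper bound $\tilde O(\log(1/\delta)/\epsilon^{2p})$. We consider all bounded fitnesses on $\mathbb R^D$ whose sublevel sets are convex and symmetric about the optimum. This includes every bounded monotonic transformation, possibly discontinuous, of every norm, both being unknown. Upper bounds are derived via a Gaussian estimation of distribution algorithm followed by mirrored sampling, called S-EDA. For $\epsilon$ below an inverse polynomial threshold, we show that: (i) in Euclidean distance the complexity is $\Theta(D(D+\log(1/\delta))/\epsilon^2)$, so that the whole class is no harder than a known quadratic sphere; (ii) in the unknown norm defined by the fitness itself, it is
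$$\Theta\left(\frac{D^2}{\epsilon^2}\Big(1+\frac{\log(1/\delta)}{\min(D,\log(1/\epsilon))}\Big)\right).$$

**General Terms:** Theory

**Keywords:** Noisy optimization, symmetry, optimal design

## 1. INTRODUCTION

In noisy optimization, evaluating a point returns a random value whose expectation is the fitness of that point. When evaluations are expensive, the cost of an algorithm is the number it requests. A typical example is tuning a program whose runs only report success or failure. In such a problem, one knows neither the shape of the level sets nor how fast the failure probability grows away from the optimum. We show that if the level sets are convex and centrally symmetric, neither needs to be known.

### State of the art

Coulom, Rolet, Sokolovska and Teytaud [6] study the Scaled-Translated sphere (STS) model $c+\lambda\|x-x^*\|^p$, with $p\ge2$. In fixed dimension, their algorithm R-EDA uses $\tilde O(\log(1/\delta)/\epsilon^{2p})$ evaluations [6, Theorem 4], and $\tilde O(\log(1/\delta)/\epsilon^{p})$ if $c=0$. Their lower bound is of order $1/\epsilon$. They ask for tight bounds and for an extension to non-spherical models. Decock and Teytaud [7] obtained tight bounds for small noise under a locality assumption, which we do not make.

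The exponent 2 is known for quadratic fitnesses when one may sample far from the optimum. Shamir [18] proved the rate $\Theta(D^2/\epsilon^2)$, Yu et al. [21] determined the dependence on the Hessian, and Cauwet and Teytaud [5] reached $1/\epsilon^2$ using comparisons. In dimension one, the benefit of symmetry for finite differences is classical [4, 17].

Smoothness of finite order gives larger exponents. Strongly convex fitnesses with Lipschitz gradient need order $\epsilon^{-4}$ evaluations [10, 18]. With smoothness of order $\beta$, the optimal rate corresponds to $D^2\epsilon^{-2\beta/(\beta-1)}$ [8, 15, 22]. For general convex functions on a convex body, a small error $\epsilon$ in fitness value costs between $D^{5/2}/\epsilon^2$ and $\tilde O(D^{2+1/\sqrt2}/\epsilon^2)$ [14, 16].

To our knowledge, no earlier result gives the optimal rate for locating the optimum when both the norm and its transformation are arbitrary and unknown. In the following, we show that:

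- a single algorithm reaches Euclidean precision $\epsilon$ with $O(D(D+\log(1/\delta))/\epsilon^2)$ evaluations on every symmetric quasiconvex fitness (Theorem 7), so that the exponent $2p$ of [6] becomes 2 for all $p$;
- a variant reaches precision $\epsilon$ in the unknown norm of the fitness, at a higher cost in the confidence term only (Theorem 8);
- both bounds are optimal up to absolute constants (Theorem 1).

The upper bounds require a minimal budget, which is independent of $\epsilon$ and polynomial, of high degree, in the other parameters. They allow evaluations anywhere in $\mathbb R^D$. Bounded domains are treated in Corollaries 9 and 10, with a logarithmic loss.

## 2. FRAMEWORK

An evaluation at $x\in\mathbb R^D$ returns a fresh random variable in $[0,1]$, whose law depends only on $x$ and whose mean is $f(x)$. An algorithm, possibly randomized, makes at most $N$ adaptive evaluations and outputs a point $\hat x$.

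Throughout, $\|\cdot\|$ is the Euclidean norm, $\delta\le1/8$, $L=\lceil\log(1/\delta)\rceil$, and $Z$ is a standard Gaussian vector. The letter $C$ denotes absolute constants that may change from line to line. For a positive definite matrix $M$, we write $\|u\|_M^2=u^TMu$.

Let $\Delta\in(0,1]$ and $\kappa\ge3$. The *Symmetric Quasiconvex* model $SQ(\Delta,\kappa)$ consists of the Borel functions $f:\mathbb R^D\to[0,1]$, each given with a point $x^*$ and levels $0\le a<b=a+\Delta\le1$, such that:

- $f(x^*+u)=f(x^*-u)$ for all $u$;
- every set $\{f<t\}$ is convex;
- $f(x)\le a$ if $\|x\|\le1/\kappa$, and $f(x)\ge b$ if $\|x\|>\kappa$.

The first two conditions make $x^*$ a minimizer. The third says that the search starts inside a bounded basin of depth at least $\Delta$. The set $K=\{f<b\}-x^*$ is bounded, convex and symmetric, with nonempty interior. Its gauge $\|\cdot\|_K$ is therefore a norm. We put $\rho=\sup_{u\in K}\|u\|$, so that $\|u\|\le\rho\|u\|_K$.

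The STS model, clipped at 1 as in [6, Section 6], is a special case for all $p\ge1$. Indeed, suppose that $x^*$ lies in a box centered at 0 on which $c+\lambda\|x-x^*\|^p\le1$, and let $\rho=((1-c)/\lambda)^{1/p}$. Some corner of the box is at distance at least $2\|x^*\|$ from $x^*$, so $\|x^*\|\le\rho/2$. One can then take $b=1$, $\Delta=(1-c)/4$ and $\kappa=\max(3,4/\rho,2\rho)$.

### Smoothing

For $F:\mathbb R^D\to[0,1]$ and $s>0$, let $F_s(v)=\mathbb EF(v+sZ)$. If $Y_1,\dots,Y_k$ are evaluations of $F$ at independent points $v+sZ_i$, then
$$\hat g=\frac1{ks}\sum_iY_iZ_i,\qquad \hat H=\frac1{ks^2}\sum_iY_i(Z_iZ_i^T-I)\tag{1}$$
are unbiased estimates of $\nabla F_s(v)$ and $\nabla^2F_s(v)$. We use three known facts.

- A derivative of $F_s$ of order $j$ along unit vectors equals $s^{-j}\mathbb E[(F(v+sZ)-\frac12)P(Z)]$, where $P$ is a Hermite polynomial with $\mathbb EP(Z)^2\le j!$. Hence, in operator norm,
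$$\|\nabla F_s\|\le s^{-1},\qquad\|\nabla^2F_s\|\le s^{-2},\qquad\|\nabla^3F_s\|\le2s^{-3}.\tag{2}$$
- *Anderson's theorem* [1]: if $S$ is convex and $S=-S$, then $P(tu+sZ\in S)$ is non-increasing in $t\ge0$. Since $F=1-\int_0^1\mathbf 1_{\{F<t\}}dt$, it follows that if $F$ is symmetric about $z^*$ with convex sublevel sets, then $F_s$ is non-decreasing along every ray from $z^*$.
- *Gaussian concentration* [13]: a $\Lambda$-Lipschitz function of $Z$ exceeds its median, or its mean, by more than $\Lambda t$ with probability at most $e^{-t^2/2}$. In particular, $P(\|Z\|>3\sqrt D)\le e^{-2D}$.

## 3. LOWER BOUND

In this section, evaluations are Bernoulli variables and the transformation is known to the algorithm:
$$\varphi(r)=\tfrac14+2\Delta\min(r,1)^p,\qquad p\ge2,\quad\Delta\le\tfrac14 .$$
Thus $\varphi(\|x-t\|)$ is an STS fitness capped outside the unit ball around $t$.

**THEOREM 1.** *Let $\epsilon\le1/(16D)$, and consider any algorithm with budget $N$.*

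*(a) If $P(\|\hat x-t\|\le\epsilon)\ge1-\delta$ on every fitness $\varphi(\|x-t\|)$ with $\|t\|\le1/4$, then*
$$N\ge\frac{D(D+L)}{Cp^2\Delta^2\epsilon^2}.$$

*(b) If $P(\|\hat x-t\|_K\le\epsilon)\ge1-\delta$ on every fitness $\varphi(\|x-t\|_K)$ with $\|\cdot\|\le\|\cdot\|_K\le\sqrt D\|\cdot\|$ and $\|t\|_K\le1/4$, then*
$$N\ge\frac{D^2}{Cp^2\Delta^2\epsilon^2}\Big(1+\frac L{\min(D,\log(1/\epsilon))}\Big).$$

The term in $D^2$ comes from the standard hypercube argument, as in [18]. The confidence term in (b) uses a ball with two small caps removed, a device known from oracle lower bounds for radii of convex bodies [3]. Here the caps are aligned with the displacement of the optimum.

**Proof of Theorem 1.** Bernoulli laws with parameters $y,y'\in[1/4,3/4]$ have Kullback–Leibler divergence at most $6(y-y')^2$. Moreover, $y\mapsto\min(y,1)^{p/2}$ is $p/2$-Lipschitz on $[0,\infty)$. Thus, for $\|t\|,\|t'\|\le1$,
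$$|\varphi(\|x-t\|)-\varphi(\|x-t'\|)|\le p\Delta\,\big|\|x-t\|^2-\|x-t'\|^2\big|\,\mathbf 1_{\{\|x\|\le2\}}.\tag{3}$$

*The term in $D^2$.* Both hypotheses cover the spheres centered at $t\in\{\pm4\epsilon/\sqrt D\}^D$. Let $P_t$ be the law of the run, and let $t^j$ be $t$ with its $j$-th sign flipped. We have $\|x-t\|^2-\|x-t^j\|^2=-4x_jt_j$. Eq. 3 and the chain rule give
$$\sum_jKL(P_t,P_{t^j})\le Cp^2\Delta^2\epsilon^2N/D.$$

Suppose the right-hand side is at most $D/2$. By Pinsker's inequality, the total variation distance between $P_t$ and $P_{t^j}$ is at most $1/2$ on average over $t$ and $j$. For uniform $t$, the expected fraction of coordinates of $\hat x$ with the wrong sign is then at least $1/4$. But each wrong sign contributes at least $16\epsilon^2/D$ to $\|\hat x-t\|^2$, so this expectation is at most $1/16+\delta<1/4$. Hence $N\ge D^2/(Cp^2\Delta^2\epsilon^2)$.

*The term in $L$.* Take $\tau=1$ for (a), and $\tau^2=\min(1,32\log(1/\epsilon)/D)\ge1/D$ for (b). For a uniformly random unit vector $\omega$, let
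$$\|u\|_\omega=\max(\|u\|,|\langle\omega,u\rangle|/\tau),\qquad t_\omega=2\epsilon\tau\omega,\qquad f_\omega(x)=\varphi(\|x-t_\omega\|_\omega).$$
Let also $f_0(x)=\varphi(\|x\|)$.

On $f_\omega$, success implies $\langle\omega,\hat x\rangle\ge\epsilon\tau$, so the event $\langle\omega,\hat x\rangle\le0$ has probability at most $\delta$. On $f_0$, the run is independent of $\omega$, so this event has probability at least $1/2$. Data processing and the chain rule give
$$\tfrac16\log\tfrac1\delta\le\tfrac12\log\tfrac1\delta-\log2\le\mathbb E_\omega KL(P_{f_0},P_{f_\omega})\le6N\sup_x\mathbb E_\omega(f_\omega(x)-f_0(x))^2.\tag{4}$$

Fix $x$. By Eq. 3,
$$\mathbb E_\omega\big(\varphi(\|x-t_\omega\|)-f_0(x)\big)^2\le16p^2\Delta^2\epsilon^2\tau^2(\epsilon^2+4/D)\le Cp^2\Delta^2\epsilon^2\tau^2/D.$$
It remains to bound $G=f_\omega(x)-\varphi(\|x-t_\omega\|)$, which vanishes if $\tau=1$. Suppose $\tau<1$. By the spherical cap bound [2], $|\langle\omega,x\rangle|\le\tau\|x\|/2$ except with probability at most $2e^{-D\tau^2/8}=2\epsilon^4$. When this inequality holds, there are two cases.

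- If $\|x\|\ge8\epsilon$, then $|\langle\omega,x-t_\omega\rangle|\le\tau(\|x\|/2+2\epsilon)\le\tau(\|x\|-2\epsilon)\le\tau\|x-t_\omega\|$, so $G=0$.
- If $\|x\|<8\epsilon$, both norms of $x-t_\omega$ are at most $10\epsilon$, so $|G|\le200\Delta\epsilon^2$.

Since $|G|\le2\Delta$ always, $\mathbb E_\omega G^2\le C\Delta^2\epsilon^4\le C\Delta^2\epsilon^2\tau^2/D$. Eq. 4 now yields $N\ge DL/(Cp^2\Delta^2\epsilon^2\tau^2)$. Combining this with the first bound proves (a) and (b). $\square$

The fitnesses of Theorem 1 belong to $SQ(\Delta,4\sqrt D)$, with $a=\frac14+\Delta$ and $b=\frac14+2\Delta$. In case (a), $\rho=1$. Taking $p=2$ gives:

**COROLLARY 2.** *Let $\Delta\le1/4$, $\kappa\ge4\sqrt D$ and $\epsilon\le1/(16D)$. On $SQ(\Delta,\kappa)$, bound (a) holds for Euclidean precision $\epsilon\rho$, and bound (b) holds for precision $\epsilon$ in $\|\cdot\|_K$, both with $p=2$.*

## 4. UPPER BOUNDS

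S-EDA takes only $D$, $N$ and $\delta$ as inputs. It sets
$$q=\lfloor(N/L)^{1/90}\rfloor,\qquad\sigma=q^{-2},\qquad\eta=q^{-20}.$$

**Sketch of S-EDA.** The algorithm has three stages.

- Algorithm 1 moves a Gaussian downhill and inflates it in every direction where the smoothed fitness has little curvature. When it stops, Anderson's theorem shows that its mean is close to $x^*$.
- Algorithm 2 collects points at which the smoothed fitness is steep, until their gradients cover the space well.
- Algorithm 3 compares these points with their mirror images through the current estimate. By symmetry, the expected differences vanish at the optimum, however far apart the points are.

Adapting a Gaussian to the fitness is the principle of CMA-ES [9], and Gaussian gradient and Hessian estimates are used in convex bandits [12]. The second stage is a sampled version of Wynn's procedure [20] for the optimal designs of Kiefer and Wolfowitz [11]. The third builds on the symmetric differences of [4, 17].

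> **Algorithm 1** (Inflation). Start from $\mu=0$, $A=e^{-q}I$, and repeat:
>
> 1. Let $F(z)=f(\mu+Az)$. Compute estimates $\hat g,\hat H$ of $\nabla F_1(0),\nabla^2F_1(0)$ by Eq. 1, with $k=q^{44}L$.
> 2. If $\|\hat g\|>3\eta$, *move*: $\mu\leftarrow\mu-\eta A\hat g/\|\hat g\|$.
> 3. Otherwise, if $\hat H$ has a unit eigenvector $u$ with eigenvalue less than $2\sigma$, *inflate*: $A\leftarrow A(I+\sigma^2uu^T)^{1/2}$.
> 4. Otherwise, return $(\mu,A)$.

From then on, $\mu$, $A$ and $F$ are fixed. In the analysis, $z^*=A^{-1}(x^*-\mu)$ and $K'=A^{-1}K$.

A *probe* is a pair $(v_i,s_i)$ with $s_i\in\{\sigma,1\}$, stored with an estimate $\hat g_i$ of $g_i=\nabla F_{s_i}(v_i)$ given by Eq. 1. A *design* $w$ is a probability vector on a finite list of probes, in which repeated pairs count as different probes. Its matrix is $M=\sum_iw_i\hat g_i\hat g_i^T$.

S-EDA has two variants, which differ by a law $\nu_M$:

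- in the *Euclidean variant*, $\nu_M$ is the point mass at a maximizer of $\|Av\|$ subject to $\|v\|_M=3\sqrt D$;
- in the *intrinsic variant*, $\nu_M=\mathcal N(0,M^{-1})$.

> **Algorithm 2** (Design). Let $w^0$ be uniform on the probes $(q^{-3}e_j,1)$, where $e_1,\dots,e_D$ is the standard basis, each estimated with $k=q^{44}L$. Let $n=q^3L$ and $J=q^{18}$. Start from $w=w^0$, and repeat:
>
> 1. Compute $M$, and draw $V_1,\dots,V_n$ independently from $\nu_M$.
> 2. Create the $nJ$ probes $(tV_l,\sigma)$, for $l\le n$ and $t\in\{1/J,2/J,\dots,1\}$, each estimated with $k=q^{45}$.
> 3. Select those with $\|\hat g_i\|_{M^{-1}}\ge4\sqrt D$. If there are fewer than $n/q$, return $w$.
> 4. Otherwise, let $w'$ be uniform on the selected probes, and set $w\leftarrow(1-\frac1{2D})w+\frac1{4D}w^0+\frac1{4D}w'$.

> **Algorithm 3** (Mirrored sampling). Let $y_0=0$. For $j=1,\dots,10$:
>
> 1. For each probe $i$ of $w$, make $n_i=\lceil w_iN/50\rceil$ independent pairs of evaluations of $F$, at $y_{j-1}\pm(v_i+s_iZ)$, with a fresh $Z$ for each pair. Let $\hat d_i$ be half the average difference, the $+$ value minus the $-$ value.
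> 2. Set $y_j=y_{j-1}-M^{-1}\sum_iw_i\hat d_i\hat g_i$.
>
> Output $\hat x=\mu+Ay_{10}$.

If $M$ is ever singular, or the budget is about to be exceeded, S-EDA outputs 0.

Let $C_0$ be a sufficiently large absolute constant. For the rest of this section we assume
$$N\ge N_0:=L\,(2C_0D\log\kappa/\Delta)^{90},\qquad\text{so that}\qquad q\ge C_0D\log\kappa/\Delta.\tag{5}$$
Constants and factors $D$ are absorbed into powers of $q$ by means of Eq. 5.

Put $R=60D/\Delta$. Given $M$, call a vector $v$ *bad* if $\|v\|_M\le3\sqrt D$ and $\|v\|_{K'}\ge R$. Such a vector is a large displacement that the design hardly detects. The following events, used only in the analysis, are called *checks*:

- (C1) in an iteration of Algorithm 1, or for a probe of $w^0$, the estimates are within $\eta$ of their means (in operator norm for $\hat H$);
- (C2) in an iteration of Algorithm 2, the new probes satisfy $\sum_i\|\hat g_i-g_i\|^2\le nJ\eta^2$;
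- (C3) in an iteration of Algorithm 2, the fraction of bad $V_l$ is at least $\nu_M(\text{bad})-1/q$.

**LEMMA 3.** (The estimates are accurate) *Given the past, each check fails with probability at most $e^{-qL}$.*

**Proof of Lemma 3.** In (C1) there are at most $2D^2$ entries. Each is an average of $k=q^{44}L$ independent variables of sub-exponential norm at most $C$. By Bernstein's inequality [19, Section 2.8], it deviates from its mean by more than $\eta/D$ with probability at most $2\exp(-k\eta^2/(CD^2))\le2e^{-q^2L}$. A union bound concludes.

In (C2), condition on the $V_l$. Each coordinate of $\hat g_i-g_i$ has sub-Gaussian norm at most $C/(\sigma\sqrt k)$, with $k=q^{45}$. Jensen's inequality over the coordinates gives $\mathbb E\exp(k\sigma^2\|\hat g_i-g_i\|^2/(CD))\le2$. The $nJ$ errors are independent and $k\sigma^2\eta^2=q$. By Markov's inequality, the check fails with probability at most $(2e^{-q/(CD)})^{nJ}\le e^{-nJ}$.

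In (C3), Hoeffding's inequality gives the bound $e^{-2n/q^2}=e^{-2qL}$. $\square$

**LEMMA 4.** (Inflation localizes the optimum) *As long as no check fails, Algorithm 1 makes at most $2q^{40}$ iterations. If it stops with no failed check, then:*

*(i) $\|\nabla F_1(0)\|\le4\eta$, $\nabla^2F_1(0)\succeq\sigma I$ and $\|z^*\|\le q^{-17}$;*

*(ii) for every $v\ne0$, there is $t\in[0,2/\|v\|_{K'}]$ such that $\langle\nabla F_\sigma(z^*+tv),v\rangle\ge0.3\,\Delta\|v\|_{K'}$.*

**Proof of Lemma 4.** Let $m=\mathbb Ef(\mu+AZ)=F_1(0)$. Initially,
$$m\le a+P(e^{-q}\|Z\|>1/\kappa)\le a+D\kappa^2e^{-2q}\le a+\Delta/10.$$
By Eq. 2, a move changes $m$ by at most $-\eta(\|\hat g\|-\eta)+\eta^2/2\le-\eta^2$.

An inflation replaces $m$ by $\mathbb EF_1(\sigma\xi u)$, with $\xi\sim\mathcal N(0,1)$. Since $u^T\nabla^2F_1(0)u\le3\sigma$, Taylor's formula shows that $m$ increases by at most $\frac32\sigma^3+\frac13\sigma^3\mathbb E|\xi|^3\le3\sigma^3$. Meanwhile $\log\det A$ increases by $\frac12\log(1+\sigma^2)\ge\sigma^2/3$.

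Any state with $m\le a+\Delta/2$ satisfies
$$\Delta/2\le P(f(\mu+AZ)<b)\le\frac{(2\kappa)^D}{(2\pi)^{D/2}\det A}.\tag{6}$$
The first inequality is Markov's, and the second bounds the Gaussian density. Hence $\log\det A\le D\log\kappa+\log(2/\Delta)\le q$. As $\log\det A$ starts at $-Dq$, at most $6Dq/\sigma^2$ inflations precede such a state. Its value therefore satisfies
$$m\le a+\Delta/10+18Dq\sigma\le a+\Delta/5.$$
One further step leaves $m\le a+\Delta/5+3\sigma^3\le a+\Delta/2$. By induction, $m\le a+\Delta/5$ and Eq. 6 hold throughout. There are thus at most $6Dq^5$ inflations. Since $m\ge0$, there are at most $(a+\Delta/5)/\eta^2\le q^{40}$ moves.

(i) The first two claims follow from the stopping rule. Let $t=8\eta/\sigma\le q^{-17}$. Suppose that $\|z^*\|>t$, and let $u=z^*/\|z^*\|$. Anderson's theorem gives $\langle\nabla F_1(tu),u\rangle\le0$. But Eq. 2 gives
$$\langle\nabla F_1(tu),u\rangle\ge-4\eta+\sigma t-t^2=4q^{-20}-64q^{-36}>0,$$
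a contradiction.

(ii) By Eq. 6, $z^*+K'$ has Gaussian measure at least $\Delta/2$. A slab of half-width $h$ has Gaussian measure at most $h$. The support function of $K'$ is therefore at least $\Delta/2$ in every unit direction, which means that $\|\cdot\|_{K'}\le2\|\cdot\|/\Delta$. Consequently,
$$P(\|\sigma Z\|_{K'}\ge1)\le2\sigma\sqrt D/\Delta\le\Delta/5.$$
Outside this event, $2v/\|v\|_{K'}+\sigma Z\notin K'$. Hence $F_\sigma(z^*+2v/\|v\|_{K'})\ge b-\Delta/5$.

On the other hand, $z^*+\sigma Z$ lies between $z^*-Z$ and $z^*+Z$, so $F(z^*+\sigma Z)\le F(z^*+Z)$. With Anderson's theorem, this gives $F_\sigma(z^*)\le F_1(z^*)\le F_1(0)\le a+\Delta/5$. Thus $t\mapsto F_\sigma(z^*+tv)$ increases by at least $3\Delta/5$ over $[0,2/\|v\|_{K'}]$. The mean value theorem concludes. $\square$

**LEMMA 5.** (The design leaves few bad vectors) *As long as no check fails, Algorithm 2 makes at most $q^2$ iterations, and its designs satisfy*
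$$M\succeq q^{-12}I,\qquad\sum_iw_i\|\hat g_i-g_i\|^2\le q^{-20}.\tag{7}$$
*If it stops with no failed check, then $\nu_M(\text{bad})\le3/q$.*

**Proof of Lemma 5.** Let $H=\nabla^2F_1(0)$. By Eq. 2 and Lemma 4, the initial probes satisfy $\|\hat g_j-q^{-3}He_j\|\le q^{-6}+5\eta\le2q^{-6}$. For a unit vector $u$, it follows that
$$\Big(\frac1D\sum_j\langle\hat g_j,u\rangle^2\Big)^{1/2}\ge\frac{q^{-3}\sigma}{\sqrt D}-2q^{-6}\ge2q^{-6}.$$
The update preserves $w\ge w^0/2$, which proves the first part of Eq. 7. By (C2), the mean squared error under any $w'$ is at most $nJ\eta^2/(n/q)=q^{-21}$. Under $w^0$ it is at most $\eta^2$. This proves the second part. Since $\|g_i\|\le q^2$, we also get $\operatorname{tr}M\le q^5$.

After an update, the new matrix dominates the average of $(1-\frac1{2D})M+\frac1{4D}\hat g_i\hat g_i^T$ over the selected probes. Each of these matrices has determinant at least
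$$\Big(1-\frac1{2D}\Big)^D\Big(1+\frac{16D}{4D}\Big)\det M\ge\frac52\det M.$$
By concavity of $\log\det$, each update multiplies $\det M$ by at least $5/2$. As $q^{-12D}\le\det M\le q^{5D}$, there are at most $19D\log q+1\le q^2$ iterations.

Consider the last iteration and a bad $V_l$. We have $\|V_l\|\le3\sqrt Dq^6\le q^7$. Lemma 4(ii) gives $t\in[0,1]$ such that $g=\nabla F_\sigma(z^*+tV_l)$ satisfies $\langle g,V_l\rangle\ge18D$. Therefore $\|g\|_{M^{-1}}\ge6\sqrt D$.

One of the probes $i$ created from $V_l$ lies within $q^{-17}+q^7/J\le2q^{-11}$ of $z^*+tV_l$. By Eqs. 2 and 7, $\|g_i-g\|_{M^{-1}}\le q^6\cdot q^4\cdot2q^{-11}\le1$, so $\|g_i\|_{M^{-1}}\ge5\sqrt D$. Either this probe is selected, or $\|\hat g_i-g_i\|\ge q^{-6}$.

Fewer than $n/q$ probes are selected. By (C2), at most $nJ\eta^2q^{12}=nq^{-10}$ probes have such a large error. So at most $2n/q$ indices $l$ are bad, and (C3) concludes. $\square$

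By Lemmas 4 and 5, the first failed check, if any, is among the first $q^{41}$. By Lemma 3,
$$P(\text{some check fails})\le q^{41}e^{-qL}\le\delta/2.\tag{8}$$
If none fails, the three stages use at most $2q^{84}L$, $2q^{68}L$ and $20(N/50+D+q^{23}L)$ evaluations. The total is at most $N$.

**LEMMA 6.** (Mirrored sampling has a Gaussian-size error) *Condition on a run of the first two stages with no failed check. Let $\|\cdot\|_\bullet$ be any norm, let $\mathrm{med}$ be the median of $\|M^{-1/2}Z\|_\bullet$, and let $\Lambda=\max_{u\neq0}\|u\|_\bullet/\|u\|_M$. With probability at least $1-\delta/2$,*
$$\|y_{10}-z^*\|_\bullet\le C(\mathrm{med}+\Lambda\sqrt L)/\sqrt N.$$

**Proof of Lemma 6.** Let $\zeta_j=y_j-z^*$ and $\gamma=\sqrt{L/N}\in[q^{-46},q^{-45}]$. At step $j$, let $d_i$ be the conditional mean of $\hat d_i$. By definition of $M$, we have $\zeta_j=-B_j-U_j$, where
$$B_j=M^{-1}\sum_iw_i(d_i-\langle\hat g_i,\zeta_{j-1}\rangle)\hat g_i,\qquad U_j=M^{-1}\sum_iw_i(\hat d_i-d_i)\hat g_i.$$

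*Bias.* Since $F_{s_i}$ is symmetric about $z^*$,
$$d_i=\tfrac12\big(F_{s_i}(v_i+z^*+\zeta_{j-1})-F_{s_i}(v_i+z^*-\zeta_{j-1})\big).$$
If $\|\zeta_{j-1}\|\le q^{-17}$, the mean value theorem and Eq. 2 give
$$|d_i-\langle g_i,\zeta_{j-1}\rangle|\le q^4(\|z^*\|+\|\zeta_{j-1}\|)\|\zeta_{j-1}\|\le2q^{-13}\|\zeta_{j-1}\|.$$
For any numbers $r_i$, the Cauchy–Schwarz inequality gives
$$\Big\|M^{-1}\sum_iw_ir_i\hat g_i\Big\|_M=\max_{\|u\|_M=1}\sum_iw_ir_i\langle\hat g_i,u\rangle\le\Big(\sum_iw_ir_i^2\Big)^{1/2}.$$
Using Eq. 7, we obtain, whenever $\|\zeta_{j-1}\|\le q^{-17}$,
$$\|B_j\|_M\le(q^{-10}+2q^{-13})\|\zeta_{j-1}\|\le q^{-9}\|\zeta_{j-1}\|.\tag{9}$$

*Noise.* Given the past,
$$U_j=\sum_i\sum_{l\le n_i}\xi_{il}\frac{w_i}{n_i}M^{-1}\hat g_i,$$
where the $\xi_{il}$ are independent, centered and in $[-1,1]$. Replace each $\xi_{il}$ by a random sign, and then each sign by a $\mathcal N(0,\pi/2)$ variable. By Jensen's inequality, neither replacement decreases the expectation of a convex function of the sum. The resulting Gaussian vector has covariance
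$$\frac\pi2\sum_i\frac{w_i^2}{n_i}M^{-1}\hat g_i\hat g_i^TM^{-1}\preceq\frac{25\pi}NM^{-1}.$$
Increasing the covariance does not decrease such an expectation either. With Gaussian concentration, we get for all $k\ge1$
$$(\mathbb E\|U_j\|_\bullet^k)^{1/k}\le\frac C{\sqrt N}(\mathbb E\|M^{-1/2}Z\|_\bullet^k)^{1/k}\le\frac{C(\mathrm{med}+\Lambda\sqrt k)}{\sqrt N}.$$
For the norm $\|\cdot\|_M$, the same argument gives $C\sqrt{(D+k)/N}$. Take $k=L+4$ and apply Markov's inequality. Except with probability $11e^{-k}\le\delta/2$,
$$\|U_j\|_M\le q\gamma\quad(1\le j\le10),\qquad\|U_{10}\|_\bullet\le C(\mathrm{med}+\Lambda\sqrt L)/\sqrt N.$$

*Iteration.* We start from $\|\zeta_0\|\le q^{-17}$. On the above event, Eqs. 7 and 9 give $\|\zeta_j\|\le q^{-3}\|\zeta_{j-1}\|+q^7\gamma$ whenever $\|\zeta_{j-1}\|\le q^{-17}$. By induction, for $j\ge1$,
$$\|\zeta_j\|\le q^{-17-3j}+2q^7\gamma\le q^{-17}.$$
Eq. 9 then gives $\|B_{10}\|_M\le q^{-53}+2q^{-2}\gamma\le\gamma$. Thus $\|B_{10}\|_\bullet\le\Lambda\sqrt{L/N}$. Adding the bound on $U_{10}$ proves the lemma. $\square$

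**THEOREM 7.** (Upper bound for the SQ model, Euclidean distance) *Let $f\in SQ(\Delta,\kappa)$ and $N\ge N_0$. With probability at least $1-\delta$, the Euclidean variant of S-EDA satisfies*
$$\|\hat x-x^*\|\le\frac{C\rho}\Delta\sqrt{\frac{D(D+L)}N}.$$
*Precision $\epsilon\rho$ therefore costs $N_0+O\big(D(D+L)/(\Delta^2\epsilon^2)\big)$ evaluations.*

**Proof of Theorem 7.** Suppose that no check fails. Let $V$ be the point carrying the final $\nu_M$. Since $3/q<1$, Lemma 5 shows that $V$ is not bad. So $\|AV\|\le\rho\|V\|_{K'}\le\rho R$.

Apply Lemma 6 with $\|u\|_\bullet=\|Au\|$. By the choice of $V$,
$$\Lambda=\frac{\|AV\|}{3\sqrt D}\le\frac{20\rho\sqrt D}\Delta,\qquad\mathrm{med}\le\Lambda\sqrt{2D}.$$
As $\hat x-x^*=A(y_{10}-z^*)$, Lemma 6 and Eq. 8 give the result. $\square$

The proof is unchanged if the Euclidean norm is replaced by any norm given to the algorithm, in the error and in the definitions of $\nu_M$ and $\rho$. The norm $\|\cdot\|_K$ is not given, and calls for the other variant.

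**THEOREM 8.** (Upper bound for the SQ model, unknown norm) *Let $f\in SQ(\Delta,\kappa)$ and $N\ge N_0$. With probability at least $1-\delta$, the intrinsic variant of S-EDA satisfies*
$$\|\hat x-x^*\|_K\le\frac{CD}{\Delta\sqrt N}\sqrt{1+\frac L{\min(D,\log(N/L))}}.$$
*Precision $\epsilon\le1/e$ therefore costs*
$$N_0+O\left(\frac{D^2}{\Delta^2\epsilon^2}\Big(1+\frac L{\min(D,\log(1/\epsilon))}\Big)\right)\ \text{evaluations.}$$

**Proof of Theorem 8.** Suppose that no check fails, and take $\|\cdot\|_\bullet=\|\cdot\|_{K'}$. By Lemma 5,
$$P(\|M^{-1/2}Z\|_{K'}\ge R)\le\beta:=3/q+e^{-2D}\le1/4.$$
In particular, $\mathrm{med}\le R$.

Take a supporting functional of the norm $z\mapsto\|M^{-1/2}z\|_{K'}$ at a unit vector where this norm equals $\Lambda$. This gives a vector $\theta$ with $\|\theta\|\ge\Lambda$ and $|\langle\theta,z\rangle|\le\|M^{-1/2}z\|_{K'}$ for all $z$. Hence $P(|\xi|\ge R/\Lambda)\le\beta$ for $\xi\sim\mathcal N(0,1)$.

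Since $\beta\le1/4$, we have $R/\Lambda\ge1$. For $x\ge1$, $P(|\xi|\ge x)\ge e^{-2x^2}$. Thus $\Lambda^2\le2R^2/\log(1/\beta)$.

Multiplying the bounds $\beta\le1/4$ and $\beta\le4e^{-\min(D,\log q)}$ gives $2\log(1/\beta)\ge\min(D,\log q)$. As $N/L\le q^{92}$, it follows that
$$\Lambda\le CR/\sqrt{\min(D,\log(N/L))}.$$
Lemma 6 and Eq. 8 prove the first claim. The second follows because the stated budget satisfies $N/L\ge1/\epsilon$. $\square$

If $f$ is also convex on $\{f<b\}$, then $f(\hat x)-f(x^*)\le\|\hat x-x^*\|_K$. For fixed $\Delta$ and $\delta$, an error $\epsilon$ in fitness value then costs $N_0+O(D^2/\epsilon^2)$ evaluations, without smoothness or strong convexity.

At a logarithmic cost, the assumptions are needed only inside the basin.

**COROLLARY 9.** (Bounded domains) *Let $f$ be defined on a known set $X\subset\mathbb R^D$, and let levels $a<b$ be known. Suppose that the function equal to $f$ on $S=\{x\in X:f(x)<b\}$, and to 1 elsewhere, belongs to $SQ(b-a,\kappa)$ with these levels. Then the error bounds of Theorems 7 and 8 hold with confidence $1-2\delta$, and with $\Delta$ replaced by $1/2$ there and in $N_0$. They use at most $Nk$ evaluations, all in $X$, where $k=\lceil2(b-a)^{-2}\log(N/\delta)\rceil$.*

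**Proof of Corollary 9.** Answer each request of S-EDA as follows. Outside $X$, answer 1. At $x\in X$, make $k$ evaluations and round each randomly to $\{0,1\}$, preserving its mean. Answer 1 if their average exceeds $(a+b)/2$, and 0 otherwise.

The mean answer on $X$ is $\psi(f(x))$, where $\psi$ is continuous and strictly increasing. By Hoeffding's inequality, $\psi(a)\le\delta/N$ and $\psi(b)\ge1-\delta/N$. The function equal to $\psi\circ f$ on $S$, and to 1 elsewhere, belongs to $SQ(1/2,\kappa)$ with levels $1/2$ and 1. It has the same $x^*$ and $K$. A run on this function can be coupled with the actual run so that they differ with probability at most $N\cdot\delta/N=\delta$. $\square$

**COROLLARY 10.** (The STS model in a box) *Consider the STS model with $p\ge2$, in fixed dimension, with $c,\lambda,p$ unknown. Suppose that evaluations are confined to a box, and that $x^*$ lies inside it at distance at least a known $r>0$ from the boundary. With probability at least $1-\delta$, precision $\epsilon\le1/e$ is reached in $O(\log(1/\delta)\log(1/\epsilon)/\epsilon^2)$ evaluations. The constant depends on $D,r,\lambda,p$ and the box.*

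**Proof of Corollary 10.** By [6, Theorem 4], R-EDA finds $x_0$ within $r/8$ of $x^*$ in $O(L)$ evaluations, with confidence $1-\delta/3$. The points $x_0+\frac{3r}8e_1$ and $x_0+\frac{7r}8e_1$ have distances to $x^*$ in $[r/4,r/2]$ and $[3r/4,r]$. Their fitness gap $G$ is at least $\lambda((3r/4)^p-(r/2)^p)$.

Evaluate both points repeatedly, using Hoeffding intervals of common half-width $h$ that are simultaneously valid at all times with confidence $1-\delta/3$. Stop when the second empirical mean exceeds the first by at least $4h$. This takes $O(L)$ evaluations. Let $a$ be the top of the first interval and $b$ the bottom of the second. Then $b-a\ge2h$, so $G\le b-a+4h\le3(b-a)$.

The ball of radius $r/8$ around $x_0$ lies in $\{f\le a\}$, and $\{f<b\}$ is a ball of radius at most $r$ around $x^*$. Corollary 9 therefore applies, with origin $x_0$ and $\kappa=\max(3,8/r,2r)$. It gives precision $\epsilon/3$ with probability at least $3/4$ in $O(\log(1/\epsilon)/\epsilon^2)$ evaluations.

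Repeat this last step $O(L)$ times. With confidence $1-\delta/3$, more than half of the outputs are within $\epsilon/3$ of $x^*$. Return any output that is within $2\epsilon/3$ of more than half of the outputs. $\square$

## 5. CONCLUSION

The numbers of evaluations are as follows, for fixed $\Delta$ and $\rho$, with $N_0$ omitted. In the first two rows, $D$ is fixed and $p\ge2$. In the third, $g$ is an unknown increasing function.

| Fitness | R-EDA [6] | S-EDA | Lower bound |
|---|---|---|---|
| $c+\lambda\Vert x-x^*\Vert^p$ | $\tilde O(L/\epsilon^{2p})$ | $O(L/\epsilon^2)$ | matching (capped version) |
| $\lambda\Vert x-x^*\Vert^p$ | $\tilde O(L/\epsilon^p)$ | $O(L/\epsilon^2)$ | – |
| $g(\Vert x-x^*\Vert)$ | convergence only | $O(D(D+L)/\epsilon^2)$ | matching |
| SQ, Euclidean error | – | $O(D(D+L)/\epsilon^2)$ | matching |
| SQ, error in $\Vert\cdot\Vert_K$ | – | $O\big(\frac{D^2}{\epsilon^2}(1+\frac L{\min(D,\log(1/\epsilon))})\big)$ | matching |

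More precisely, let $\Delta\le1/4$, $\kappa\ge4\sqrt D$ and $\epsilon\le(2C_0D\log\kappa/\Delta)^{-45}$. Then $N_0\le L/\epsilon^2$, and Theorems 7 and 8 match Corollary 2 up to absolute constants, for every $\delta\le1/8$. In this range we have shown that:

- for Euclidean error, the capped quadratic sphere is a hardest case of the whole SQ model;
- flatness of the fitness near its optimum does not slow the rate;
- when error is measured in the norm of the fitness, not knowing that norm multiplies the confidence term by order $\max(1,D/\log(1/\epsilon))$ and leaves the other term unchanged.

S-EDA is meant to establish complexity bounds. The exponent 90 has not been optimized, and we make no claim of practical efficiency. The results do not cover an optimum on the boundary of a domain to which evaluations are confined. Nor do they improve the rate $\tilde O(1/\epsilon)$ reported in [6] for $c=0$ and $p=1$. A natural further question is whether the same bounds hold at moderate precision, with $N_0$ of order $D(D+L)$ up to logarithms when $\Delta$ is fixed.
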